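\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\spand}{\circledast}
\newcommand{\only}{\mathsf{only}}
\newcommand{\full}{\mathsf{full}}

\title{On Spatial Conjunction as Quantification over Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Kuncak and Rinard proved that, on relational structures, first-order logic with spatial conjunction is equivalent for satisfiability to second-order logic. Their translation into second-order logic preserves truth in all structures. Their converse translation preserves truth in the structures where the formerly bound predicate symbols denote full relations.

This paper gives a simpler proof of both statements and of their monadic versions. We describe a split of a structure by a \emph{mask}, an arbitrary family of relations that selects the tuples of the left part. Each direction then reduces to one rewrite rule, applied from the inside out. The first rule needs half as many new predicates as the original translation and no partition axioms. The second rule is that of Kuncak and Rinard; our order of rewriting verifies it without following any invariant through nested splits.
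\end{abstract}

\paragraph{Keywords:} spatial conjunction, separation logic, second-order logic, relativization, expressive power

\section{Introduction}

The spatial conjunction $F \spand G$ of separation logic~\cite{IO01,Rey02} holds when a structure can be divided into a part satisfying $F$ and a part satisfying $G$. Kuncak and Rinard~\cite{KR04} determined the strength of this connective on relational structures: \emph{adding it to first-order logic yields, as far as satisfiability is concerned, all of second-order logic}. Splitting only unary relations yields monadic second-order logic in the same sense. Their theorem consists of two translations~\cite[Propositions 1 and 2]{KR04}. One removes spatial conjunctions and preserves truth everywhere. The other removes second-order quantifiers and preserves truth provided that the quantified symbols, renamed apart, denote full relations.

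The original argument defines two recursive translations and lists three correctness lemmas for each. Its bookkeeping has two sources. First, a split is represented by two new copies of each relation, so the translation must assert that the copies are disjoint and cover the original. Second, a quantifier is simulated by deleting tuples from a full relation, so an induction along the recursive translation must show that this relation is still full after all the enclosing splits.

We remove both. To specify a split it is enough to say, for every possible tuple, on which side it would go if it were present. Every such choice is legal, so there is nothing to assert. Moreover, if inner quantifiers are removed before outer ones, then a quantifier has no enclosing split at the moment when we remove it.

The original argument is already short, and the gain is correspondingly modest. In particular, we keep the encoding of quantifiers from~\cite{KR04} and simplify only its verification. We use no lemma of that paper.

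\paragraph{Contributions.}
\begin{enumerate}
\item We derive both directions from a single description of splitting, identity~(\ref{eq:mask}). The set of split symbols is a parameter, so the monadic statements need no separate treatment.
\item We eliminate spatial conjunction by a truth-preserving rule that adds one predicate per split symbol and no first-order quantifier (Proposition~\ref{prop:toSO}).
\item We eliminate second-order quantifiers one at a time, considering in each step only one split and one full relation. This preserves satisfiability, and it preserves truth when the bound symbols denote full relations (Proposition~\ref{prop:toSpatial}).
\end{enumerate}

\section{Preliminaries}

This section fixes the logic, following~\cite{KR04}, and restates splitting in terms of masks.

\subsection{Relational Structures}

Fix a nonempty universe $U$ of any cardinality; none of the translations depends on it. There are infinitely many predicate symbols of each arity. A \emph{structure} $e$ assigns an element of $U$ to each first-order variable and a relation $e(P) \subseteq U^k$ to each $k$-ary symbol $P$. We call $P$ \emph{full} in $e$ if $e(P)=U^k$, and write $e[P:=r]$ for $e$ with the value of $P$ changed to $r$. Formulas are given by
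\[
F ::= x=y \mid P(\bar x) \mid \lnot F \mid F \land F \mid \exists x.F \mid \exists P.F \mid F \spand_\sigma F,
\]
where $\sigma$ is a finite set of predicate symbols. All constructs but the last have their standard meaning, with $\exists P$ ranging over all relations of the arity of $P$. We use the usual abbreviations, and an empty conjunction is true.

A \emph{second-order formula} is one without $\spand_\sigma$. A \emph{spatial formula} is one without $\exists P$. A formula is \emph{monadic} if every predicate symbol that it quantifies, or lists in a subscript $\sigma$, is unary. Its other symbols may have any arity.

\subsection{Spatial Conjunction and Masks}

A \emph{$\sigma$-split} of $e$ is a pair of structures $(e_1,e_2)$ that agree with $e$ outside $\sigma$ and such that $e(P)$ is the disjoint union of $e_1(P)$ and $e_2(P)$ for each $P\in\sigma$. By definition, $e \models F \spand_\sigma G$ if some $\sigma$-split has $e_1\models F$ and $e_2\models G$. Ordinary spatial conjunction $\spand$ is $\spand_\Sigma$, where $\Sigma$ is a finite vocabulary containing all predicate symbols, free or bound, of the formula to be translated. Its monadic variant is $\spand_{\Sigma^{(1)}}$, where $\Sigma^{(1)}$ consists of the unary symbols in $\Sigma$.

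A \emph{mask} $s$ assigns to each $P\in\sigma$ an arbitrary relation $s(P)$ of the same arity. Let $e\cap s$ and $e\setminus s$ be the structures that give each $P\in\sigma$ the value $e(P)\cap s(P)$ and $e(P)\setminus s(P)$, respectively, and otherwise agree with $e$. The pair $(e\cap s,\,e\setminus s)$ is always a $\sigma$-split. Every $\sigma$-split $(e_1,e_2)$ has this form, with $s(P)=e_1(P)$. Therefore
\begin{equation}\label{eq:mask}
e\models F\spand_\sigma G
\quad\Longleftrightarrow\quad
\text{for some mask $s$, }\ e\cap s\models F \ \text{ and }\ e\setminus s\models G .
\end{equation}

\section{Representing Spatial Conjunction using Masks}
\label{sec:toSO}

In this section we write the right-hand side of~(\ref{eq:mask}) in second-order logic. Figure~\ref{fig:A} shows the resulting rule.

\begin{figure}[ht]
\[
\begin{array}{c}
F\spand_\sigma G \quad\longrightarrow\quad \exists \bar S.\,(F^+\land G^-)\\[2ex]
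\begin{array}{ll}
H^+: & \text{replace each atom $P(\bar x)$ of $H$ with $P\in\sigma$ by } P(\bar x)\land S_P(\bar x)\\
H^-: & \text{replace each atom $P(\bar x)$ of $H$ with $P\in\sigma$ by } P(\bar x)\land \lnot S_P(\bar x)
\end{array}
\end{array}
\]
\caption{Rule A, for Second-Order Formulas $F$ and $G$\label{fig:A}}
\end{figure}

Let $F$ and $G$ be second-order formulas, with their bound predicate symbols renamed so that none lies in $\sigma$. Let $\bar S=(S_P)_{P\in\sigma}$ be distinct new symbols, where $S_P$ has the arity of $P$. For every structure $e$ and mask $s$,
\begin{equation}\label{eq:atoms}
\begin{aligned}
e[\bar S:=s]\models F^+ &\iff e\cap s\models F,\\
e[\bar S:=s]\models G^- &\iff e\setminus s\models G .
\end{aligned}
\end{equation}
For atoms, this is the definition of $e\cap s$ and $e\setminus s$. It is preserved by $\lnot$ and $\land$. It is also preserved by the quantifiers of $F$ and $G$: each of them updates a variable outside $\sigma$ and $\bar S$, and such an update commutes with masking and with setting $\bar S$.

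By~(\ref{eq:mask}) and~(\ref{eq:atoms}), the two sides of Rule~A hold in the same structures, so one may replace the other anywhere in a formula. Given any formula, apply the rule repeatedly to an innermost spatial conjunction. Its operands are second-order formulas, as required. Each step removes one spatial conjunction, and the only quantifiers it adds are the $\exists S_P$. This proves the first half of the theorem.

\begin{proposition}\label{prop:toSO}
Rule~A turns every formula, which may contain both second-order quantifiers and spatial conjunctions, into a second-order formula that holds in exactly the same structures. If the input is monadic, so is the output. The first-order variables and the nesting depth of first-order quantifiers are unchanged.
\end{proposition}

\section{Representing Second-Order Quantifiers from the Inside Out}
\label{sec:toSpatial}

In this section we use the mask in~(\ref{eq:mask}) to choose the value of a quantified predicate. Figure~\ref{fig:B} shows the rule. It is the encoding of~\cite[Section~4]{KR04}, with the left operand written relative to $\sigma$.

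\begin{figure}[ht]
\[
\begin{array}{c}
\exists P.\,G \quad\longrightarrow\quad \only(P)\spand_\sigma G\\[2ex]
\displaystyle
\only(P)\ =\bigwedge_{Q\in\sigma\setminus\{P\}}\forall\bar x.\,\lnot Q(\bar x)
\qquad\qquad
\full(B)\ =\ \bigwedge_{P\in B}\forall\bar x.\,P(\bar x)
\end{array}
\]
\caption{Rule B, for $P\in\sigma$ and Any Formula $G$\label{fig:B}}
\end{figure}

\paragraph{One quantifier.}
The two sides of Rule~B agree in every structure $e$ in which $P$ is full. Indeed, $e\cap s\models\only(P)$ says that $s(Q)$ is disjoint from $e(Q)$ for all $Q\in\sigma\setminus\{P\}$. For such a mask,
\[
e\setminus s \;=\; e[P:=U^k\setminus s(P)],
\]
where $k$ is the arity of $P$. Every value of $s(P)$ occurs in such a mask, since we may take the other $s(Q)$ empty. Hence $U^k\setminus s(P)$ ranges over all $k$-ary relations, and~(\ref{eq:mask}) becomes the truth condition of $\exists P.G$.

\paragraph{All quantifiers.}
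Let $F$ be a second-order formula that is \emph{renamed apart}: no predicate symbol is quantified twice, or is both quantified and free. Let $B$ be the set of its bound predicate symbols, and let $\sigma\supseteq B$. Apply Rule~B repeatedly to an innermost second-order quantifier, and call the final formula $F^*$.

When we rewrite $\exists P.G$, nothing above it has been rewritten yet. The operators above it are therefore among $\lnot$, $\land$, $\exists x$, and $\exists Q$ with $Q\neq P$, and none of these changes the value of $P$. So if $P$ is full in $e$, evaluating the whole formula in $e$ consults this subformula only in structures where $P$ is full, and the step preserves the truth value in $e$. Consequently,
\begin{equation}\label{eq:star}
e\models F \iff e\models F^* \qquad\text{whenever } e\models\full(B).
\end{equation}

By~(\ref{eq:star}), every model of $\full(B)\land F^*$ is a model of $F$. Conversely, take a model of $F$ and make the symbols of $B$ full. They are not free in $F$, so $F$ remains true, and~(\ref{eq:star}) gives a model of $\full(B)\land F^*$. This proves the second half of the theorem.

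\begin{proposition}\label{prop:toSpatial}
Let $F$ be a second-order formula that is renamed apart, let $B$ be the set of its bound predicate symbols, and let $\sigma\supseteq B$ be finite. Then $\full(B)\land F^*$ is a spatial formula whose only spatial connective is $\spand_\sigma$. It agrees with $F$ in every structure in which the symbols of $B$ are full, and it has a model with universe $U$ exactly when $F$ does. In particular, the connective can always be taken to be $\spand$, and it can be taken to be $\spand_{\Sigma^{(1)}}$ when $F$ is monadic.
\end{proposition}

\section{Consequences of the Two Rules}

Propositions~\ref{prop:toSO} and~\ref{prop:toSpatial} complete the proof. This section combines them and comments on the cost and the limits of the translations.

\subsection{Equivalence for Satisfiability}

Given any formula, we can apply Proposition~\ref{prop:toSO}, rename apart, add the new symbols to $\Sigma$, and apply Proposition~\ref{prop:toSpatial}. All these steps are effective and keep the universe, which gives the equivalence in its usual form.

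\begin{proposition}
Over any class of universes, and with the vocabulary as part of the input, the satisfiability problems of first-order logic with $\spand$, of second-order logic, and of second-order logic with all connectives $\spand_\sigma$ reduce to one another. The same holds for the monadic versions of these logics, with $\spand_{\Sigma^{(1)}}$ in place of $\spand$.
\end{proposition}

\subsection{Size of the Translations}

We count each symbol as one unit and assume bounded arities. Rule~B adds $O(|\sigma|)$ symbols per quantifier, as the original encoding does. Rule~A adds one literal to an atom for each enclosing conjunction that splits its symbol. Its output can therefore be quadratic for a fixed input vocabulary, whereas the output in~\cite{KR04} is linear.

The standard device of naming the masked relations restores the linear bound, at the price of extra first-order quantifiers. With new symbols $\bar P'=(P')_{P\in\sigma}$, use in place of $F^+$ the formula
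\[
\exists\bar P'.\,\Big(F[\bar P:=\bar P']\ \land\ \bigwedge_{P\in\sigma}\forall\bar x.\,\big(P'(\bar x)\leftrightarrow P(\bar x)\land S_P(\bar x)\big)\Big).
\]
It is equivalent to $F^+$ because the last conjunct determines each $P'$. Treat $G^-$ in the same way, with $\lnot S_P$. A step then only renames symbols inside its operands and adds $O(|\sigma|)$ symbols around them.

\subsection{Truth Cannot Be Preserved in All Structures}

Some restriction on structures is necessary in Proposition~\ref{prop:toSpatial}, for any translation that is independent of the universe. If all relations in $e$ are empty, then $e\cap s=e\setminus s=e$. On such structures every predicate atom is false and, by~(\ref{eq:mask}), $\spand_\sigma$ behaves as $\land$. A spatial sentence thus reduces there to a first-order sentence about equality alone. Such a sentence, of quantifier depth $q$, has the same truth value in all universes with at least $q$ elements~\cite[Chapter~3]{Lib04}. No spatial sentence can therefore agree in all finite structures with the second-order sentence stating that the universe can be partitioned into pairs.

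\section{Related Work}

The theorem and the semantics are due to Kuncak and Rinard~\cite{KR04}, and we know of no later simplification of their proof. Rule~B, the conjunct $\full(B)$, and the renaming of bound symbols are all theirs. Their translation into second-order logic first appeared in~\cite[Section~8.2]{KR04a}. For a conjunction that splits $n$ symbols, the version in~\cite{KR04} uses $2n$ new predicates and $n$ universally quantified partition axioms; Rule~A uses $n$ predicates and no axioms. Equation~(\ref{eq:atoms}) plays the role of their substitution lemma. In~\cite[Section~8.1]{KR04a} they point out that ordinary substitution arguments can fail in the presence of spatial conjunction. Rewriting from the inside out avoids this issue in both directions: Rule~A is applied with no spatial conjunction below it, and Rule~B with none above it.

Conjoining a set predicate to atoms is the classical technique of relativization, and we do not claim it as new. The closest precedent for reading a split as the choice of a set is the work of Dawar, Gardner, and Ghelli~\cite{DGG07}, who place the recursion-free graph logic of~\cite{CGG02} inside monadic second-order logic with quantification over sets of edges. Antonopoulos and Dawar~\cite{AD09} show that this inclusion is strict. Their result is consistent with Proposition~\ref{prop:toSpatial}, because they compare the logics on the same graphs, with no auxiliary full relations.

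On heaps, Brochenin, Demri, and Lozes~\cite{BDL12} and Demri and Deters~\cite{DD16} obtain the power of weak second-order logic from spatial implication. Iosif and Zuleger~\cite{IZ23} embed an inductive separation logic of finite relational structures into weak second-order logic. These results concern different logics, and our proof does not depend on them.

\section{Conclusions}

We have reproved the theorem of Kuncak and Rinard, including its monadic case, from the observation that a spatial conjunction quantifies over an unconstrained mask. Naming the mask gives an equivalent second-order formula. Confining the mask to one full relation gives a second-order quantifier, and hence an equisatisfiable spatial formula. In both directions, working from the inside out reduces the proof to the analysis of a single split.

\end{document}
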